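# The Sample Cost of Data Geometry in Graph-Based Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Wasserstein DRO (GDRO) builds its uncertainty set by transporting sample weights along a graph, with the aim of reaching minority groups while avoiding mislabeled samples. We determine, up to a logarithmic factor in the exponent, how many samples the *best possible* graph needs for this in a basic model. The covariates are uniform on the unit sphere of $\mathbb R^d$, labels are corrupted independently at a small rate $\eta$, and the minority is a random spherical cap of probability $\mu\le\eta^3$. The graph may be any function of the covariates. Put $\Lambda=\log(1/\mu)$. When $\sqrt{d\Lambda}+d\sqrt\eta\,\Lambda$ is at most a small multiple of $d$, the critical sample size satisfies

$$\sqrt{d\Lambda}+\frac{d\sqrt\eta\,\Lambda}{\log(1/\eta)}\ \lesssim\ \log n\ \lesssim\ \sqrt{d\Lambda}+d\sqrt\eta\,\Lambda .$$

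Below this range, for every graph and every radius, the uncertainty set can put essentially as much weight on the noise as on the group. Above it, an explicit graph separates the two. An uncertainty set that is not defined by a graph needs only $O((d/\mu)\log(d/\mu))$ samples. The lower bound comes from a reduction of GDRO to monotone circuits.

## 1 Introduction

Distributionally robust optimization (DRO) minimizes the worst-case risk over an uncertainty set. To protect a minority group, the set must contain a distribution concentrated on that group. If it also contains a distribution concentrated on mislabeled samples, even the true classifier has worst-case error close to one. Such over-pessimism is a recognized obstacle for DRO [3, 4, 5]. It is unavoidable for $f$-divergence balls when the group is rarer than the noise, because these balls see only the size of a set of samples.

Liu, Wu, Li and Cui [1] proposed to overcome this with data geometry. Their GDRO moves weight only along the edges of a graph on the training data, which is meant to make isolated noisy samples hard to reach. They use a k-nearest-neighbor (kNN) graph, and they leave open how much more advanced graph learning could achieve.

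Here we ask what *any* graph can achieve. The familiar failure of nearest neighbors in high dimension does not answer this. A graph may use long edges, average over many weakly correlated samples, and pass information over many hops. Our construction uses all three, and at small noise rates it needs far fewer samples than are required to cover the manifold.

We study uniform covariates on the sphere of $\mathbb R^d$, a minority given by a random cap, and graphs built from the covariates alone. For a group of probability $\mu=\eta^3$ and large $d$, Theorem 3.1 gives the following sample sizes.

| Noise rate $\eta$ | Samples needed by the best graph |
|---|---|
| small constant | $\exp(\Theta(d))$ |
| $d^{-\gamma}$, with $0<\gamma\le1$ | $\exp(d^{1-\gamma/2+o(1)})$ |
| $d^{-\gamma}$, with $\gamma>1$ | $\exp(\Theta(\sqrt{d\log d}))$ |

The lower bounds allow arbitrary directed weights, any radius, and full knowledge of the manifold. In every row, polynomially many samples suffice for an uncertainty set of a different form (section 3.4). The obstruction therefore comes from transport on a graph.

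Its source is the maximum principle. We show that the worst-case weight of a set is approximated by monotone Boolean circuits. We then show that, in the presence of noise, each circuit needs to inspect only $\exp(O(\eta^{-1/2}\log(1/\eta)))$ vertices, however large the graph is. The sunflower method of circuit complexity [14, 17] shows that such circuits cannot prefer a rare group with weak local dependence to denser independent noise.

## 2 Preliminaries on Geometric Wasserstein DRO

**Notations.** Samples are indexed by $[n]$, with $n\ge2$, and $\hat P$ is the uniform distribution on $[n]$. A *graph* is any matrix of weights $w_{ij}\ge0$ with zero diagonal. A *$p$-random set* contains each index independently with probability $p$.

**Geometric Wasserstein distance.** For probability vectors $p^0,p^1$, define

$$\mathcal{GW}^2(p^0,p^1)=\inf\left\{\int_0^1\sum_{i,j}\frac{J_{ij}^2}{w_{ij}\,p_i}\,dt:\ J\ge0,\ \dot p_i=\sum_j(J_{ji}-J_{ij}),\ p(0)=p^0,\ p(1)=p^1\right\},\tag{1}$$

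with $0/0=0$. We call the integral the *action*. For symmetric weights, this is the distance of [1, 2] with the upwind interpolation used in [1], written in terms of fluxes and extended to the boundary of the simplex. The integrand is jointly convex, so $\mathcal{GW}^2$ is jointly convex. Concatenating curves gives the triangle inequality.

**Worst-case weight.** For a radius $r>0$ and a set $S\subseteq[n]$, put

$$\mathcal R(S)=\sup\{q(S):\ \mathcal{GW}(\hat P,q)\le r\}.\tag{2}$$

This is the robust 0–1 risk of a classifier that errs exactly on $S$. The objective in [1] also contains an entropy term with a small coefficient $\beta$, which changes the value by at most $\beta\log n$. Our results concern Equation 2.

## 3 Main Results

We first formulate the separation problem and describe our graph. We then state the bounds and compare them with conventional uncertainty sets. All proofs are in the Appendix.

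### 3.1 Separating a Group from Noise

Let $x_1,\dots,x_n$ and $\theta$ be independent and uniform on $S^{d-1}$. The *group* is

$$A=\{i:\langle\theta,x_i\rangle\ge t_\mu\},$$

where $t_\mu$ is chosen so that the cap has probability $\mu$. The *noise* $B$ is an independent $\eta$-random set. The graph and the radius may depend arbitrarily on $x_1,\dots,x_n,\mu,\eta$, but not on $\theta$ or $B$.

**Definition 3.1** (Separation). *An uncertainty set $\varepsilon$-separates if its worst-case weights satisfy $\mathbb E\,\mathcal R(A)\ge1-\varepsilon$ and $\mathbb E\,\mathcal R(B)\le\varepsilon$.*

The first condition says that a classifier failing on the group is exposed. The second says that the true classifier, which errs only on flipped labels, keeps a small robust risk.

### 3.2 Graph Construction

---

**Algorithm 1** Sign-Cell Graph

**Input:** covariates, integers $N,l$ with $m=Nl\le d$, and a weight $L>0$.

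1. Assign each sample to the *cell* $\sigma\in\{\pm1\}^m$ given by the signs of its first $m$ coordinates.
2. Divide these coordinates into $N$ blocks of length $l$. Put two cells in the same *class* if they differ by negating whole blocks.
3. Arrange the $2^N$ cells of each class as a binary tree of depth at most $N$.
4. Set $w_{ij}=L2^m/n$ if $i$ and $j$ lie in adjacent cells, and $w_{ij}=0$ otherwise.

---

Each cell is only weakly aligned with $\theta$. In the best cell of a class, however, $\sqrt d\,\langle\theta,x\rangle$ has mean of order $\sqrt{mN/d}$. That cell lies mostly in the group once $mN\gg d\Lambda$.

Reaching this cell costs about $N/\sqrt L$, whereas gathering the noise costs about $1/\sqrt{\eta L}$. We can therefore afford $N\approx\min(m,\eta^{-1/2})$. Filling the cells takes $\log n\approx m$, which accounts for both terms in the theorem below.

### 3.3 Theoretical Properties

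**Theorem 3.1** (Sample Complexity of the Best Graph). *For every $\varepsilon\in(0,1/4]$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. Let $0<\eta\le c$, $0<\mu\le\eta^3$ and $\Lambda=\log(1/\mu)$, and assume $\sqrt{d\Lambda}+d\sqrt\eta\,\Lambda\le cd$.*

*(i) Suppose that*

$$\log n\le c\left(\sqrt{d\Lambda}+\frac{d\sqrt\eta\,\Lambda}{\log(1/\eta)}\right).$$

*Then, with probability at least $1-e^{-d/1000}$ over the covariates, every graph and every radius satisfy*

$$\mathbb E_{\theta,B}\big(\mathcal R(A)-\mathcal R(B)\big)_+\le\varepsilon.\tag{3}$$

*In particular, no graph $\varepsilon$-separates.*

*(ii) If $\log n\ge C(\sqrt{d\Lambda}+d\sqrt\eta\,\Lambda)$, then Algorithm 1 with suitable parameters gives a symmetric graph that $\varepsilon$-separates at radius $1$.*

Part (i) is a statement of over-pessimism. Suppose the radius is large enough to give the group expected weight $0.9$. Then the true classifier has expected robust error at least $0.9-\varepsilon$, which is worse than a coin flip.

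The lower bound follows from a result that makes no reference to the sphere.

**Theorem 3.2** (Limited Independence Suffices on Every Graph). *For every $\varepsilon\in(0,1/4]$ there are $c,C>0$ with the following property. Let $0<\eta\le c$ and $0<\rho\le\eta^{5/2}$, and put*

$$v=\min\{\log n,\ \eta^{-1/2}\log(1/\eta)\},\qquad k=\left\lceil \frac{Cv}{\log(1/\rho)}\right\rceil.$$

*Let $A\subseteq[n]$ be any random set such that*

$$\Pr(T\subseteq A)\le\rho^{|T|}\quad\text{whenever }|T|\le2k,\tag{4}$$

*and let $B$ be an independent $\eta$-random set. Then $\mathbb E(\mathcal R(A)-\mathcal R(B))_+\le\varepsilon$ for every fixed graph and radius.*

Here $k=O(\eta^{-1/2})$ for all $n$. Thus a Geometric Wasserstein ball can favor such a rare group only if group membership is already strongly dependent on some set of $O(\eta^{-1/2})$ samples.

### 3.4 Connections with Conventional DRO Methods

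**Proposition 3.3** (Two Benchmarks). *Let $\varepsilon\in(0,1/4]$ and $\eta\le\varepsilon/4$. There is $C=C(\varepsilon)$ such that the following hold in the model of section 3.1.*

*(i) If $\mu\ge C\eta$ and $n\ge C/\mu$, a complete graph with equal weights $\varepsilon$-separates.*

*(ii) For any $\mu\le1/2$, let $n\ge C(d/\mu)\log(d/\mu)$. For each half-space containing at least $\mu n/2$ samples, take the uniform distribution on those samples. This uncertainty set $\varepsilon$-separates.*

By (i), geometry is unnecessary when the group is much more frequent than the noise. By (ii), a polynomial-size sample already contains the geometric information needed for groups of inverse-polynomial probability.

## 4 Related Work

Over-pessimism was analyzed for $f$-divergence DRO in [3] and for Wasserstein DRO in [4]. Zhai et al. [5] address outliers by discarding the largest losses. Geometry enters through the uncertainty set in [1] and through additional calibration terms in [6]. The guarantees in [1] concern optimization on a given graph.

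Continuum limits of discrete transport are known for dense geometric graphs [7], periodic graphs [8] and stationary random graphs of bounded degree [9]. These results fix the dimension and refine the graph. High-dimensional limitations of nearest neighbors and local kernels appear in [12, 13]. We know of no earlier sample-size lower bound for GDRO that covers all graphs.

Our proofs borrow several tools. Hamilton–Jacobi duality for discrete transport is developed in [10, 11]. Sampling a bounded number of transitions per state is the idea of Kearns, Mansour and Ng [21], and sign cells come from similarity hashing [22]. Lemma A.4 is Razborov's approximation method [14] in the form given by Cavalar, Kumar and Rossman [17], who build on [15, 16]. We include its proof to track the parameters and claim no novelty for it. The new steps are the reduction of GDRO with arbitrary weights to monotone circuits, the localization at scale $\eta^{-1/2}$, and the nearly matching graph.

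## 5 Conclusion

For a rare random cap on the sphere, no graph learned from the covariates lets the GDRO uncertainty set distinguish the group from label noise with fewer than $\exp(\Omega(\sqrt d))$ samples. The required size rises to $\exp(\Theta(d))$ at small constant noise and group rates, and an explicit graph nearly attains these bounds. Since half-space reweighting avoids the barrier, the results point toward uncertainty sets that use the covariates directly.

## A Appendix

### A.1 Basic Properties of the Distance

For a graph $w$, define

$$H(u)_i=\tfrac12\sum_jw_{ij}(u_j-u_i)_+^2 .$$

For $f\in[0,1]^n$, let $Q_tf$ solve $\dot u=H(u)$ with $u(0)=f$.

**Lemma A.1.**

*(a) Suppose $\dot y\le H(y)$ and $\dot z\ge H(z)$ on a vertex set $I$, and that $y\le z$ initially and outside $I$. Then $y\le z$. In particular, $Q_t$ preserves order and maps $[0,1]^n$ to itself.*

*(b) Every admissible curve on $[0,t]$ with action $\mathcal A$ satisfies $\langle p(t),f\rangle-\mathcal A/2\le\langle p(0),Q_tf\rangle$, and equality is attained from every $p(0)$. Hence*

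$$\langle p,Q_tf\rangle=\max_q\left\{\langle q,f\rangle-\frac{\mathcal{GW}^2(p,q)}{2t}\right\}.$$

*(c) $Q_{1+\delta}f\le Q_1f+\delta$ for $\delta>0$.*

*(d) If $W=\sum_{j\in S}w_{ij}>0$, the point mass at $i$ can be moved to the distribution $(w_{ij}/W)_{j\in S}$ within distance $2/\sqrt W$.*

*(e) $q(S)\le p(S)+\mathcal{GW}(p,q)\max_i\big(\sum_{j\in S}w_{ij}\big)^{1/2}$ whenever the distance is finite.*

*Proof.* (a) At a vertex where $y-z$ has a positive maximum, $H(y)_i\le H(z)_i$. So this maximum cannot increase while it is positive.

(b) With $u=Q_{t-s}f$,

$$\frac d{ds}\langle p(s),u\rangle=\sum_{i,j}\Big[J_{ij}(u_j-u_i)-\tfrac12w_{ij}p_i(u_j-u_i)_+^2\Big]\le\frac12\sum_{i,j}\frac{J_{ij}^2}{w_{ij}p_i}.$$

Equality holds for $J_{ij}=w_{ij}p_i(u_j-u_i)_+$, which defines the forward equation of a Markov chain. The infimum of the action on $[0,t]$ is $\mathcal{GW}^2/t$.

(c) Apply (b) to a point mass. The maximizer at time $1+\delta$ pays a penalty of at most $1$. Using it at time $1$ multiplies that penalty by $1+\delta$.

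(d) Take $p_i(t)=(1-t)^2$ and $J_{ij}=2(1-t)w_{ij}/W$ for $j\in S$. The action is $4/W$.

(e) The derivative of $p(t)(S)$ is at most $\sum_i\sum_{j\in S}J_{ij}$. Apply Cauchy–Schwarz and integrate. ∎

### A.2 Reduction to Monotone Circuits

A *monotone circuit* consists of binary AND and OR gates applied to input bits and constants. We identify sets with their indicator vectors. Throughout, $\delta\in(0,1/2)$.

**Lemma A.2** (Circuit Approximation). *Consider any graph on $V\ge2$ vertices and any vertex $o$. There is a function $F$ on vertex sets, with values in $[0,1]$, such that $|F(S)-Q_1\mathbf 1_S(o)|\le6\delta$ for all $S$. Every event $\{F\ge\tau\}$ has a monotone circuit with at most $(V/\delta)^{O(1)}$ gates.*

*Proof.* **Capping the weights.** Let $w_*=V^3/\delta^4$ and $\bar w=\min(w,w_*)$, with associated operators $\bar H$ and $\bar Q_t$. By Lemma A.1(a), $\bar Q_1\le Q_1$.

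For the reverse bound, take an optimal curve $(p,J)$ for $Q_1f(o)$. Extend it to be stationary outside $[0,1]$, and average it over the time windows $[t-\delta,t]$. The result is a curve on $[0,1+\delta]$ with the same endpoints and with $\|\dot p\|_1\le2/\delta$. By convexity, its action is no larger.

At each time, replace the flux by the one of least Euclidean norm among the smaller nonnegative fluxes with the same divergence. This flux has no directed cycle. It therefore decomposes into paths of total flux at most $1/\delta$, so $J_{ij}\le1/\delta$.

Finally, mix this curve with the stationary uniform distribution, giving the latter weight $\delta$. Every vertex now has mass at least $\delta/V$. Since $1/\bar w\le1/w+1/w_*$, the action for $\bar w$ exceeds the original action by at most

$$V^2\cdot\frac{1}{\delta^2}\cdot\frac{V}{\delta w_*}=\delta.$$

Lemma A.1(b) gives $\bar Q_{1+\delta}f(o)+\delta\ge Q_1f(o)-2\delta$. By (c), $\bar Q_1f(o)\ge Q_1f(o)-4\delta$.

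**Discretizing.** Put $\Delta=Vw_*$ and $h=1/\lceil\Delta^2/\delta\rceil$. The Euler step can be written as

$$u_i+h\bar H(u)_i=\sum_{j=1}^V\Big[\frac{u_i}V+\frac h2\bar w_{ij}(u_j-u_i)_+^2\Big].\tag{5}$$

Because $hw_*\le1/V$, each bracket is nondecreasing in both arguments on $[0,1]^2$. The Euler map preserves $[0,1]^V$ and has a stochastic Jacobian there, so it is nonexpansive in the supremum norm. The exact solution satisfies $|\ddot u_i|\le\Delta^2$. Hence $1/h$ steps incur an error of at most $h\Delta^2\le\delta$.

Round each bracket down to a multiple of $1/U$, where $U=\lceil V/(h\delta)\rceil$. This adds at most $\delta$ to the total error. Let $F(S)$ be the final value at $o$, starting from $\mathbf 1_S$.

The computation uses $O(V^2/h)$ nondecreasing binary operations on $\{0,1/U,\dots,1\}$. Encode a number $y$ by the bits $\mathbf 1\{y\ge a/U\}$ for $0\le a\le U$. Each output bit of such an operation is an OR of at most $U+1$ ANDs of two input bits. This gives the size bound. ∎

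### A.3 Localization

The next lemma removes the dependence on $n$. Vertices with access to many others can reach noise cheaply, so we may treat them as noisy already. The rest of the graph then has a limited speed of propagation.

**Lemma A.3** (Localization by Noise). *Let $\eta\le1/2$, and let $B_2$ be $(\eta/2)$-random. Every graph has a deterministic vertex set $Z$ such that the following hold for every vertex $o$.*

*(i) For every set $S$,*

$$\mathbb E\big(Q_1\mathbf 1_{S\cup Z}(o)-Q_1\mathbf 1_{S\cup B_2}(o)\big)_+\le2\delta .$$

*(ii) There is a random graph $G'$ on a subset of $[n]$ containing $o$, with at most $\exp(C_\delta\,\eta^{-1/2}\log(1/\eta))$ vertices, whose semigroup $Q'$ satisfies, for every $S$,*

$$\mathbb E\,\big|Q'_1\mathbf 1_{S\cup Z}(o)-Q_1\mathbf 1_{S\cup Z}(o)\big|\le7\delta .$$

*Proof.* Put $b=\delta/4$ and $K=\lceil16/(\delta\eta)\rceil$. Call an edge *heavy* if $w_{ij}\ge b^{-2}$, and *light* otherwise. Give a heavy edge the length $w_{ij}^{-1/2}\le b$. Put $z$ in $Z$ if either

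- at least $K$ vertices can be reached from $z$ by heavy paths of length at most $2b$, or
- the total weight $W_z$ of the light edges leaving $z$ is at least $K/b^2$.

**(i)** In the first case, $B_2$ contains one of those vertices except with probability $e^{-\eta K/2}\le\delta/2$. By Lemma A.1(d), that vertex is within distance $4b=\delta$ of $z$.

In the second case, the light weight from $z$ into $B_2$ has mean $\eta W_z/2$ and variance at most $\eta W_z/(2b^2)$. By Chebyshev's inequality, it is at least $\eta W_z/4\ge b^{-2}$ except with probability $8/(\eta K)\le\delta/2$. All mass can then be moved into $B_2$ within distance $2b$.

In both cases, Lemma A.1(b) gives $\mathbb E[1-Q_\delta\mathbf 1_{B_2}(z)]\le\delta$.

Let $q$ be a maximizer for $Q_1\mathbf 1_{S\cup Z}(o)$. It does not depend on $B_2$. Using it as a competitor for $Q_1(Q_\delta\mathbf 1_{S\cup B_2})(o)$ yields

$$Q_{1+\delta}\mathbf 1_{S\cup B_2}(o)\ge Q_1\mathbf 1_{S\cup Z}(o)-\sum_{z\in Z}q_z\big(1-Q_\delta\mathbf 1_{B_2}(z)\big).$$

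The sum is nonnegative and has mean at most $\delta$. Lemma A.1(c) now proves (i).

**(ii) Construction.** Delete the edges leaving $Z$. This does not change $u(t)=Q_t\mathbf 1_{S\cup Z}$, which equals $1$ on $Z$. Every vertex now has at most $K$ outgoing heavy edges and light weight $W_i\le K/b^2$.

Independently at each vertex with $W_i>0$, replace the light edges by $M$ independent draws, taken with probabilities $w_{ij}/W_i$. Give each drawn edge weight $W_i/M$ and length $b$. Let $D(i)$ be the directed path distance from $o$ in this graph, and put

$$D_0=\sqrt K/\delta,\qquad I=\{i:D(i)\le D_0\}.$$

The graph $G'$ consists of $I$, all edges starting in $I$, and their endpoints.

A path of length at most $2b$ has at most two drawn edges and three heavy segments. From a given vertex, it therefore has at most $3K^3M^2$ possible endpoints. A path of length at most $D_0+b$ splits into at most $D_0/b+2$ such pieces. Hence $G'$ has at most

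$$V_0=(3K^3M^2)^{D_0/b+2}$$

vertices.

**Sampling error.** Let $H'$ be the Hamiltonian of $G'$, and set

$$e(t)=\max_{i\in I}|H'(u(t))_i-H(u(t))_i|.$$

Explore $I$ in the order of Dijkstra's algorithm, revealing the draws at a vertex only when it is selected. Conditionally on the past, the error at that vertex is a centered average of $M$ independent terms with range at most $K/b^2$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E\,e(t)=O\Big(Kb^{-2}\sqrt{\log(2V_0)/M}\Big).$$

Take $M=\lceil(K/\delta)^{C_0}\rceil$ with $C_0$ a large absolute constant. Then $\mathbb E\,e(t)\le\delta$, and $\log V_0\le C_\delta\,\eta^{-1/2}\log(1/\eta)$.

**Boundary error.** Let $\chi=\min(D/D_0,1)$. It vanishes at $o$ and equals $1$ outside $I$. Along an edge, it increases by at most the edge length divided by $D_0$. Thus, on $I$,

$$H'(\chi)_i\le\frac{K+W_ib^2}{2D_0^2}\le\delta^2.$$

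For any vector $z$, the inequality $(a+a')_+^2\le(1+\delta)a_+^2+(1+1/\delta)(a')_+^2$ then gives

$$H'(z+\chi)\le(1+\delta)H'(z)+2\delta.$$

Let $y(t)$ and $z(t)$ be $u(t)$ and $Q'_t\mathbf 1_{S\cup Z}$, in either order. Both take values in $[0,1]$, and both solve the equation for $H'$ on $I$ up to the error $e(t)$. Apply Lemma A.1(a) to the subsolution and supersolution

$$y(t)-\int_0^te\qquad\text{and}\qquad z((1+\delta)t)+\chi+2\delta t+\int_0^{(1+\delta)t}e .$$

With Lemma A.1(c), this gives $y_o(1)\le z_o(1)+3\delta+2\int_0^2e$. The bound holds in both orders, so taking expectations proves (ii). ∎

### A.4 A Dichotomy for Monotone Circuits

We use the following published result.

**Robust sunflower lemma** ([18], in the sharpened form of [19, 20]). *There is an absolute constant $C_1$ with the following property. Let $p,\zeta\in(0,1/2]$, and let $\mathcal F$ be a family of more than $(C_1p^{-1}\log(j/\zeta))^j$ sets of size $j\ge1$. Then there is a set $Y$ with $|Y|<j$ such that a $p$-random set $B$ satisfies*

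$$\Pr(\exists\,T\in\mathcal F:\ Y\subseteq T\subseteq B\cup Y)>1-\zeta .$$

**Lemma A.4** (after [14, 17]). *Let $A\subseteq[V]$ satisfy Equation 4 with $k\ge1$, and let $B\subseteq[V]$ be $p$-random with $p\le1/2$. For $s\ge1$, put*

$$\zeta=\frac{\delta}{s(V+1)^{2k}},\qquad\kappa=\frac{C_1\rho\log(2k/\zeta)}p,$$

*and assume $\kappa\le1/2$. Then every monotone circuit $f$ with at most $s$ gates satisfies*

$$\Pr(f(B)=1)\ge1-\delta\qquad\text{or}\qquad\Pr(f(A)=1)\le2\kappa+2s\kappa^{k+1}.$$

*Proof.* The *minterms* of a monotone Boolean function are its minimal accepted sets. Call such a function $g$ *closed* if $g(T)=1$ whenever $|T|\le2k$ and $\Pr(g(B\cup T)=1)>1-\zeta$.

A closed function has at most $(\kappa/\rho)^j$ minterms of each size $1\le j\le2k$. Otherwise the sunflower lemma would produce an accepted proper subset of a minterm. Hence $A$ contains a minterm of size $j$ with probability at most $\kappa^j$.

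To *close* a function, repeatedly choose a set $T$ violating the definition and accept all its supersets. Each step changes the value at $B$ with probability less than $\zeta$, and there are at most $(V+1)^{2k}$ steps. To *trim* a function, discard its minterms of size greater than $k$.

We approximate the circuit gate by gate. Input bits and constants are already closed and are left unchanged. At each gate, combine the two approximators, close the result, and trim it. Before trimming, all minterms have size at most $2k$. Let $\tilde f$ be the approximator of the output.

With probability at least $1-\delta$, no closing changes a value at $B$, and then $\tilde f(B)\le f(B)$. Except with probability $s\sum_{j>k}\kappa^j\le2s\kappa^{k+1}$, no trimming changes a value at $A$, and then $f(A)\le\tilde f(A)$.

If $\tilde f\equiv1$, the first alternative holds. Otherwise its minterms are nonempty minterms of a closed function. Then $\Pr(\tilde f(A)=1)\le\sum_{j\ge1}\kappa^j\le2\kappa$, which gives the second alternative. ∎

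### A.5 Proof of Theorem 3.2

Fix $\gamma=1/\lceil2/\varepsilon\rceil$ and $\delta=\gamma\varepsilon/60$. Implied constants depend only on $\varepsilon$. We first show that, for every graph and every vertex $o$,

$$\mathbb E\big(Q_1\mathbf 1_A(o)-Q_1\mathbf 1_B(o)\big)_+\le30\delta.\tag{6}$$

Couple $B\supseteq B_1\cup B_2$, where $B_1,B_2$ are independent and $(\eta/2)$-random. Take $Z$ and $G'$ from Lemma A.3, with $G'$ independent of all these sets and of $A$.

Condition on $G'$, adding an isolated vertex if it has only one. Its number of vertices satisfies $\log V=O(v)$. Let $F$ be the function given by Lemma A.2 for $G'$. Each map $S\mapsto\mathbf 1\{F(S\cup Z)\ge\tau\}$ has a monotone circuit with at most $s$ gates, where $\log s=O(v)$. Choose $C$ in the theorem so that $k\ge10\log s/\log(1/\rho)$.

We apply Lemma A.4 with $p=\eta/2$. Since $k=O(v)$, we have $\log(2k/\zeta)=O(v^2)$. Using $\rho\le\eta^{5/2}$,

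$$\kappa=O\big(\rho\,\eta^{-2}\log^2(1/\eta)\big)=O\big(\rho^{1/5}\log^2(1/\rho)\big).$$

For small enough $c$, this gives $\kappa\le\rho^{1/10}\le\delta/4$. Then $s\kappa^k\le1$, so the bound in the second alternative is at most $\delta$.

Let $\tau_*$ be the largest number with $\Pr(F(B_1\cup Z)\ge\tau_*)\ge1-\delta$. Just above $\tau_*$ the first alternative fails, so $\Pr(F(A\cup Z)>\tau_*)\le\delta$. Therefore

$$\mathbb E\big(F(A\cup Z)-F(B_1\cup Z)\big)_+\le2\delta.$$

By Lemmas A.2 and A.3(ii), replacing each $F$ by the true value costs at most $13\delta$. By Lemma A.3(i), replacing $B_1\cup Z$ by $B_1\cup B_2$ costs at most $2\delta$. Since $A\subseteq A\cup Z$ and $B_1\cup B_2\subseteq B$, Equation 6 follows. It holds for every $Q_t$, because changing $t$ only rescales the weights.

It remains to pass from the penalized problem to the ball. Rescale the weights so that $r=1$. For $\lambda>0$, put

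$$\Phi_\lambda(S)=\lambda+\max_q\big\{q(S)-\lambda\,\mathcal{GW}^2(\hat P,q)\big\}=\lambda+\frac1n\sum_oQ_{1/(2\lambda)}\mathbf 1_S(o).$$

Clearly $\mathcal R(S)\le\Phi_\lambda(S)$. As a function of the squared radius, the worst-case weight is concave, nondecreasing and $[0,1]$-valued. It therefore has a supergradient in $[0,1]$ at $1$. Rounding this supergradient up to the grid $\Gamma=\{\gamma,2\gamma,\dots,1\}$ shows that $\min_{\lambda\in\Gamma}\Phi_\lambda(S)\le\mathcal R(S)+\gamma$. Consequently

$$\mathbb E\big(\mathcal R(A)-\mathcal R(B)\big)_+\le\gamma+\sum_{\lambda\in\Gamma}\mathbb E\big(\Phi_\lambda(A)-\Phi_\lambda(B)\big)_+\le\gamma+\frac{30\delta}\gamma\le\varepsilon.\qquad∎$$

### A.6 Proof of Theorem 3.1

The hypotheses imply that $\Lambda$ is large and that $\Lambda\le c^2d$. A uniform point $x\in S^{d-1}$ satisfies

$$\mathbb E\,e^{\langle y,x\rangle}\le e^{|y|^2/(2d)}\qquad\text{for all }y\in\mathbb R^d.\tag{7}$$

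Put $a=t_\mu\sqrt d$. Equation 7 gives $a^2\le2\Lambda$. A coordinate of $x$ has density at least $c'\sqrt d\,(1-t^2)^{d/2}$ for an absolute $c'>0$. Integrating over $[t_\mu,t_\mu+d^{-1/2}]$ gives $\mu\ge c'e^{-0.51(a+1)^2}$ when $c$ is small. Hence

$$0.95\,\Lambda\le a^2/2\le\Lambda.\tag{8}$$

**Part (i).** Take $\rho=\mu^{5/6}\le\eta^{5/2}$, and let $v,k$ be as in Theorem 3.2. By hypothesis, either

$$\log n\le2c\sqrt{d\Lambda}\qquad\text{or}\qquad\log n\le2c\,d\sqrt\eta\,\Lambda/\log(1/\eta).$$

In both cases $v\log n\le2cd\Lambda$. We also have $\log n\le c^2d$. For small enough $c$, it follows that $(n+1)^{2k}\le e^{d/1000}$.

Fix a nonempty set $T$, and put $X=\sqrt{d/|T|}\sum_{i\in T}x_i$. Let $g$ be an independent standard Gaussian vector. For $0<\lambda<1$, Equation 7 gives

$$\mathbb E\,e^{\lambda|X|^2/2}=\mathbb E\,e^{\sqrt\lambda\langle g,X\rangle}\le(1-\lambda)^{-d/2}.$$

Taking $\lambda=1/11$ yields $\Pr(|X|^2>1.1d)\le e^{-d/500}$. By a union bound, with probability at least $1-e^{-d/1000}$,

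$$\Big|\sum_{i\in T}x_i\Big|^2\le1.1\,|T|\qquad\text{for all }|T|\le2k.$$

Fix covariates with this property. If $T\subseteq A$, then $\langle\theta,\sum_{i\in T}x_i\rangle\ge t_\mu|T|$. Equations 7 and 8 therefore give

$$\Pr_\theta(T\subseteq A)\le\exp\Big(-\frac{a^2|T|}{2.2}\Big)\le\mu^{5|T|/6}=\rho^{|T|}.$$

This is Equation 4, so Theorem 3.2 proves Equation 3. Separation would require $1-2\varepsilon\le\varepsilon+e^{-d/1000}$, which fails because $d$ is large.

**Part (ii).** Write $m_*=\sqrt{d\Lambda}+d\sqrt\eta\,\Lambda$. For a large constant $C_2=C_2(\varepsilon)$, run Algorithm 1 with

$$L=\frac{\varepsilon^2}{24\eta},\qquad N=\min\Big\{\big\lceil\sqrt{d\Lambda}\big\rceil,\ \big\lfloor\sqrt L/6\big\rfloor\Big\},\qquad l=\Big\lceil\frac{C_2d\Lambda}{N^2}\Big\rceil .$$

Then $mN\ge C_2d\Lambda$ and $m=O_\varepsilon(m_*)$. For small enough $c$, we have $N\ge1$ and $m\le d$.

Let $\bar n=n2^{-m}$. By Chernoff's inequality, except with probability $3\cdot2^me^{-\eta\bar n/8}$, every cell contains at least $\bar n/2$ samples and at most $2\eta\bar n$ noisy samples. Since $\log(1/\eta)\le\Lambda\le m_*$, this failure probability is at most $\varepsilon/4$ when $C$ is large.

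*The noise is hard to reach.* A cell has at most three neighbors. On the event above, the weight from any vertex into $B$ is therefore at most $6\eta L$. Lemma A.1(e) gives

$$\mathbb E\,\mathcal R(B)\le2\eta+\sqrt{6\eta L}+\varepsilon/4\le\varepsilon.$$

*The group is easy to reach.* Write $\theta=g/|g|$ with $g$ standard Gaussian. For a cell $\sigma$, let $\sigma^*$ be the cell obtained by negating each block $\mathsf b$ for which $\langle g_{\mathsf b},\sigma_{\mathsf b}\rangle<0$.

Suppose every cell has at least $\bar n/2$ samples. By Lemma A.1(d) and convexity, the uniform distribution on a cell is within distance $3/\sqrt L$ of the uniform distribution on an adjacent cell. The tree path from $\sigma$ to $\sigma^*$ has at most $2N$ edges, so its total cost is at most $6N/\sqrt L\le1$. By convexity again, the unit ball contains the distribution that spreads the mass of each cell $\sigma$ uniformly over $\sigma^*$.

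Conditionally on the cell assignments and on $g$, a sample in $\sigma^*$ has the law of

$$\tilde x=(\sigma_1^*|x_1|,\dots,\sigma_m^*|x_m|,x_{m+1},\dots,x_d),$$

where $x$ is uniform on the sphere and subscripts now denote coordinates. Let $Y=\langle g,\tilde x\rangle$. Then

$$\mathbb E[Y\mid g]=\mathbb E|x_1|\sum_{\mathsf b}|\langle g_{\mathsf b},\sigma_{\mathsf b}\rangle|,\qquad\frac1{\sqrt{3d}}\le\mathbb E|x_1|\le\frac1{\sqrt d}.$$

The $N$ block sums are independent centered Gaussians of variance $l$. Hence

$$\mathbb EY\ge\sqrt{\frac{2mN}{3\pi d}}\ge\sqrt{C_2\Lambda/5},\qquad\operatorname{Var}\big(\mathbb E[Y\mid g]\big)\le\frac md\le1.$$

Given $g$, the variable $Y$ is a $|g|$-Lipschitz function of $x$. The Poincaré inequality on the sphere gives $\mathbb E\operatorname{Var}(Y\mid g)\le d/(d-1)\le2$. Thus $\operatorname{Var}Y\le3$.

For large $C_2$, Chebyshev's inequality gives $\Pr(Y<\sqrt{8\Lambda})\le\varepsilon/4$. Also $\Pr(|g|>2\sqrt d)\le\varepsilon/4$. Outside these two events, $\langle\theta,\tilde x\rangle\ge\sqrt{2\Lambda/d}\ge t_\mu$. Therefore

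$$\mathbb E\,\mathcal R(A)\ge(1-\varepsilon/4)(1-\varepsilon/2)\ge1-\varepsilon.\qquad∎$$

### A.7 Proof of Proposition 3.3

In both parts, Chernoff's inequality gives $|A|\ge\mu n/2$ with probability at least $1-\varepsilon$.

(i) Take $r=1$ and $w_{ij}=L/n$ for $i\ne j$, where $L=\varepsilon^2/(4\eta)$. By Lemma A.1(e), $\mathbb E\,\mathcal R(B)\le\eta+\sqrt{L\eta}\le\varepsilon$. If $\mu\ge8/L$ and $|A|\ge\mu n/2$, every vertex outside $A$ has weight at least $4$ into $A$. Lemma A.1(d) and convexity then give $\mathcal R(A)=1$.

(ii) When $|A|\ge\mu n/2$, the uniform distribution on $A$ belongs to the uncertainty set. By the Sauer–Shelah lemma, the set has at most $(n+1)^{d+1}$ members. By Hoeffding's inequality, each gives $B$ weight above $\eta+\varepsilon/2$ with probability at most $e^{-\varepsilon^2\mu n/4}$. At the stated sample size, the union of these events has probability at most $\varepsilon/4$. ∎

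### A.8 Limitations

The two bounds in Theorem 3.1 differ by a factor $\log(1/\eta)$ in their second term. Our lower bound does not cover the range $\eta^3<\mu<C\eta$.

The group is unknown when the graph is built. A minority that forms a visible cluster of covariates, or that is identified from the labels, need not satisfy Equation 4. Our results therefore do not contradict the experiments of [1].

Finally, we analyze the exact uncertainty set. The early-stopped gradient flow used in [1] need not find its worst case, and we prove no lower bound for that flow.
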